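# Gaussian models on hyperbolic space below the curvature threshold: a log-concave lift and a polynomial time sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for hierarchical data on hyperbolic space $\mathbb H^n$ are assembled from Gaussian factors $e^{-c\,d(x,y)^2/2}$. Their potentials are geodesically convex, but the Bakry–Émery criterion applies only when the convexity exceeds $n-1$, and the spectral gap of a single factor is exponentially small as $c\downarrow0$. We show that this threshold does not obstruct sampling.

Take any finite graph with positive edge weights, pin some vertices at arbitrary points of $\mathbb H^n$, and assume that every vertex is connected to a pinned one. For every $n\ge2$ the resulting Gaussian model is the image of a log-concave measure on Euclidean space under an explicit map. It can be sampled to total variation error $\varepsilon$ with a number of real operations polynomial in $n$, the graph size, the radius of the pinned data, the weights, their inverses and $\log(1/\varepsilon)$. The Riemannian Langevin diffusion, by contrast, has exponential relaxation time already on a path.

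On symmetric spaces of complex groups, which include $\mathbb H^3$ and the positive Hermitian matrices of determinant one, we also remove the threshold from the diffusion. If the noise acts by isometries, the law proportional to $e^{-cr^2/2-U}$ has spectral gap at least $c$, for every $c>0$ and every continuous $U$ that is plurisubharmonic on the group. We do not prove an analogue of this second result on $\mathbb H^n$ for $n\ne3$.

## 1 Introduction

The Riemannian Gaussian $\mu_c\propto e^{-cr^2/2}\,d\mathrm{vol}$, with $r$ the distance to a base point, serves as a noise model, as a prior and as the reference law of a diffusion model [1, 3, 4]. Multiplying such factors gives Gaussian graphical models. Examples are the posterior law of an unknown centre, latent positions in a hierarchy with observed leaves, and smoothing on a graph. In $\mathbb R^n$ all of these are sampled by linear algebra.

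On $\mathbb H^n$ the potential is still convex, but it competes with exponential volume growth. The recent paper [1] measured this competition for a single factor. The Langevin diffusion of $\mu_c$ has gap $\lambda_1(c)\ge c-(n-1)$ above the threshold $c=n-1$, and its gap is exponentially small in $1/c$ at weak confinement. A single factor can still be sampled in polar coordinates. A model with many vertices and pinned points in general position has no such symmetry.

We ask whether these models are hard below the threshold, or whether the difficulty belongs to the diffusion. Our results are as follows.

- **A log-concave lift (Section 3).** Every Gaussian network on $\mathbb H^n$ is the image of a log-concave measure, at all positive weights and for all pinned data (Theorem 3.4). The lift comes from eliminating the vertices one at a time and taking logarithms of the pivots.
- **A polynomial time sampler (Section 4).** In the real number model, Gaussian networks can be sampled, and their normalising constants approximated, in time polynomial in the parameters listed in the abstract (Theorem 4.2). No curvature condition is imposed.
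- **A diffusion without a threshold in the complex case (Section 5).** For complex groups we prove a sharp variance inequality with no Ricci term (Theorem 5.1). It gives a gap at least $c$, independent of the dimension and of the number of vertices, for Gaussian confinement plus any convex nondecreasing function of distances.

**Related work.** General guarantees for Riemannian Langevin and proximal samplers assume a drift that dominates the Ricci curvature at large distances [5], or a log-Sobolev inequality [6, 7]. For our models the relevant constants can be exponentially large (Proposition 2.1).

The closest precedent for the lift is due to Spencer and Zirnbauer [8]. They found a convex effective action for the hyperbolic sigma model, whose interaction is $\cosh d$, when all pinning is at one point. We allow arbitrary pinned points and Gaussian interactions, and use different variables. The one vertex integral is classical [11]. Vertex elimination and its pivots appear in the work of Sabot, Tarrès and Zeng and of Letac and Wesołowski on reinforced processes [9, 10]. The representation of $e^{-cr^2/2}$ as a mixture of $e^{-s\cosh r}$ belongs to the theory of the Hartman–Watson law [12], and mixing laws that are log-concave on a logarithmic scale are used in [13]. To our knowledge, the joint convexity for arbitrary pinned data and the resulting sampler are new.

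Section 5 rests on Hörmander's estimate [16, 17]. Combining it with a compact symmetry is an idea of Berndtsson [18], developed for general compact groups in [19]. Plurisubharmonicity of the squared distance is classical [20], as are diffusions driven by random isometries [21, 22]. A related strengthening of convexity removes curvature from optimisation bounds [23].

## 2 Gaussian networks and the cost of the intrinsic diffusion

Write points of Minkowski space as $x=(x^+,x^-,x^\perp)\in\mathbb R\times\mathbb R\times\mathbb R^{n-1}$, and set
$$x\cdot y=\tfrac12(x^+y^-+x^-y^+)-\langle x^\perp,y^\perp\rangle .$$
Then $\mathbb H^n=\{x\cdot x=1,\ x^+>0\}$ has curvature $-1$ and base point $o=(1,1,0)$, and
$$x\cdot y=\cosh d(x,y),\qquad d\mathrm{vol}=dx^+\,dx^\perp/x^+ .$$
The height in the upper half-space model is $1/x^+$.

A *Gaussian network* has free vertices $1,\dots,N$ and pinned vertices $N+1,\dots,N'$, the latter with given positions $x_j\in\mathbb H^n$. It has $m$ edges, each with a free endpoint and a weight $c_e>0$. We assume that no vertex is isolated and that every free vertex is joined by a path to a pinned one. For $e=\{i,j\}$ put $d_e=d(x_i,x_j)$. The law of the network is
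$$\mu=Z^{-1}e^{-V}\prod_{i\le N}d\mathrm{vol}(x_i),\qquad V=\tfrac12\sum_e c_e\,d_e^2 .$$
Integrating along a spanning forest shows that $Z<\infty$.

Throughout, the spectral gap of a diffusion means the optimal constant in the Poincaré inequality for its Dirichlet form. For the Riemannian Langevin diffusion this form is $\int|\nabla f|^2d\mu$. In a network, the collapse found in [1] occurs at every fixed weight.

**Proposition 2.1 (Collapse at every weight).** *Fix $n\ge2$ and $c>0$. There is $\phi<1$ such that, for large $N$, the Langevin diffusion of the path $o,x_1,\dots,x_N$ with all weights $c$ has spectral gap at most $3n\phi^N$.*

The same path in $\mathbb R^n$ has a gap of order $c/N^2$. On $\mathbb H^n$ its endpoint lies far from $o$, where the direction changes very slowly. The proof is in Appendix A.1.

## 3 The log-concave lift

We first treat the interaction $\cosh d$ and then pass to the Gaussian. The proofs are in Appendix A.

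### 3.1 Eliminating one vertex

For a vector $\eta$ with $\eta^+>0$ and for $(p,g)\in\mathbb R\times\mathbb R^{n-1}$, let $X(\eta,p,g)$ be the point $x\in\mathbb H^n$ with
$$x^+=e^{-p}\eta^+,\qquad x^\perp=e^{-p}\eta^\perp+e^{-p/2}g .$$

**Lemma 3.1 (One vertex).** *Let $n\ge1$. The map $(p,g)\mapsto x=X(\eta,p,g)$ is a bijection onto $\mathbb H^n$, and*
$$x\cdot\eta=\tfrac12\big(e^p+e^{-p}\,\eta\cdot\eta+|g|^2\big),\qquad d\mathrm{vol}(x)=e^{-(n-1)p/2}\,dp\,dg .$$

When $\eta$ is a weighted sum of the neighbours of $x$, the term $\eta\cdot\eta$ is again a sum of $\cosh d$ interactions with nonnegative coefficients. The lemma can therefore be iterated.

### 3.2 Eliminating the graph

Give the edges couplings $s_e>0$, and put $s_{kj}=0$ on non-edges. For $p\in\mathbb R^N$ define, in increasing order of $k\le N$,
$$a_{kj}=s_{kj}+\sum_{i<k}e^{-p_i}a_{ik}a_{ij}\qquad(j>k).\tag{1}$$
For $g_1,\dots,g_N\in\mathbb R^{n-1}$ define, in decreasing order of $k\le N$,
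$$\eta_k=\sum_{j>k}a_{kj}x_j,\qquad x_k=X(\eta_k,p_k,g_k).\tag{2}$$
Finally set
$$q_i=\sum_{i<k\le N}a_{ik}^2+\sum_{j,l>N}a_{ij}a_{il}\cosh d(x_j,x_l),\qquad Q(s,p)=\tfrac12\sum_{i\le N}\big(e^{p_i}+e^{-p_i}q_i\big).$$
Only pinned positions enter $Q$. By an *exponential sum* we mean a finite sum of exponentials of linear forms, with nonnegative coefficients. Such a function is convex.

**Theorem 3.2 (Convexity in the logarithms of the pivots).** *Let $n\ge1$. For fixed $s$, the map $(p,g)\mapsto(x_1,\dots,x_N)$ is a bijection onto $(\mathbb H^n)^N$, and*
$$\sum_e s_e\cosh d_e=Q(s,p)+\tfrac12|g|^2,\qquad \prod_i d\mathrm{vol}(x_i)=e^{-\frac{n-1}2\sum_ip_i}\,dp\,dg .$$
*If each $s_e$ is an exponential sum in parameters $t$, then $Q$ is an exponential sum in $(t,p)$.*

Apart from the independent Gaussian vector $g$, the dimension now appears only in the linear term $\frac{n-1}2\sum_i p_i$. The volume growth that causes the threshold has become a linear tilt, and a linear tilt does not affect convexity.

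### 3.3 From the hyperbolic cosine to the Gaussian

**Lemma 3.3 (The Gaussian is a log-concave mixture).** *For every $c>0$ there is a log-concave function $\rho_c\ge0$ on $\mathbb R$ such that*
$$e^{-cr^2/2}=\int_{\mathbb R}\exp(-e^t\cosh r)\,\rho_c(t)\,dt\qquad(r\ge0).$$

The proof applies Theorem 3.2 to a long path in $\mathbb H^1=\mathbb R$.

**Theorem 3.4 (Every Gaussian network has a log-concave lift).** *Let $n\ge2$. Let $(t,p)\in\mathbb R^m\times\mathbb R^N$ have density proportional to*
$$\exp\Big(-Q(e^t,p)-\tfrac{n-1}2\sum_ip_i\Big)\prod_e\rho_{c_e}(t_e),$$
*and let $g$ be an independent standard Gaussian vector. This density is integrable and log-concave. The configuration defined by (1) and (2), with $s_e=e^{t_e}$, has law $\mu$.*

## 4 From the lift to a sampler

### 4.1 An elementary mixture

The sampler does not evaluate $\rho_c$. It uses the following approximation, which involves only elementary functions.

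**Lemma 4.1 (A finite product for the Gaussian).** *For $0<h\le1$ and an integer $\ell\ge1$, put $b_k=\cosh((k-\frac12)h)$ and*
$$J(r)=h\sum_{k=1}^{\ell}\log\frac{\cosh r+b_k}{1+b_k}+2e^{-\ell h}(\cosh r-1).$$
*Then $-e^{-1/h}\le J(r)-r^2/2\le e^{-1/h}+e^{r-\ell h}$ for all $r\ge0$.*

Each logarithm is lifted by the Gamma integral
$$(\cosh r+b)^{-\alpha}=\Gamma(\alpha)^{-1}\int_{\mathbb R}\exp\big(\alpha t-e^t(\cosh r+b)\big)\,dt .\tag{3}$$
With $\ell$ variables $t_{ek}$ for each edge, define
$$s_e=2c_ee^{-\ell h}+\sum_ke^{t_{ek}},\qquad P=Q(s,p)+\sum_{e,k}b_ke^{t_{ek}},$$
$$\Psi=P+\tfrac{n-1}2\sum_ip_i-h\sum_{e,k}c_et_{ek}.\tag{4}$$
The function $\Psi$ is convex. Its expansion may have very many terms, but the recursion (1) evaluates it in $O(m^3+m\ell)$ operations once the pinned distances are known.

### 4.2 The algorithm and its cost

The sampler draws $(t,p)$ from the density proportional to $e^{-\Psi}$ with a Euclidean log-concave sampler. It then draws a standard Gaussian $g$ and returns the configuration (2).

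An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\log$, or a uniform or Gaussian random draw. Let $D$ be the largest distance from $o$ to a pinned point, and set
$$L=n+m+D+\max_e\,(c_e+c_e^{-1}).$$

**Theorem 4.2 (Polynomial time at all weights).** *Let $n\ge2$ and $0<\varepsilon<1/2$. There are randomised algorithms which, for every Gaussian network,*

*(i) return a configuration whose law is within $\varepsilon$ of $\mu$ in total variation, using $\mathrm{poly}(L,\log(1/\varepsilon))$ operations;*

*(ii) return $\hat Z$ with $|\hat Z/Z-1|\le\varepsilon$ with probability at least $3/4$, using $\mathrm{poly}(L,1/\varepsilon)$ operations.*

The proof is in Appendix B. The cost is polynomial both in $1/c$ and in $N$, the two parameters in which the Langevin relaxation time can be exponential.

## 5 A diffusion without a threshold in the complex case

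### 5.1 Noise that acts by isometries

Let $X_1,\dots,X_n$ be the Killing fields that generate translations along orthonormal directions at $o\in\mathbb H^n$. Then
$$\sum_j(X_jf)^2=|\nabla f|^2+|\nabla_{S^{n-1}}f|^2 .$$
We call the diffusion with Dirichlet form $\int\sum_j(X_jf)^2d\mu$ the *Killing diffusion* of $\mu$.

For $\mu=\mu_c$, the extra term leaves the radial sector unchanged and raises the first harmonic sector by $n-1$. The commutation identity of [1, Proposition 3.3] then gives the gap $\lambda_1(c)+\min(c,n-1)\ge c$. That computation uses rotational symmetry. For complex groups the conclusion holds without it.

Let $G$ be a connected complex semisimple Lie group with maximal compact subgroup $K$ and Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, so that $\mathfrak k=i\mathfrak p$. Give $M=G/K$ an invariant metric and the base point $o=K$. An orthonormal basis of $\mathfrak p$ defines Killing fields $X_j$.

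At $x=\exp(H)K$, with $H\in\mathfrak p$, identify the tangent space with $\mathfrak p$ through $\exp H$. Put $r=|H|$ and $T=\operatorname{ad}H$. The operator $T$ is self-adjoint on $\mathfrak g$, and even functions of $T$ preserve $\mathfrak p$. Two examples are:

- $M=(\mathbb H^3)^N$, with $G=SL_2(\mathbb C)^N$ and $\|T\|=\max_i d(o,x_i)$.
- The positive Hermitian matrices $e^{2H}$ of determinant one, whose condition number is $e^{2\|T\|}$.

Call $U:M\to\mathbb R$ *admissible* if it is continuous and $g\mapsto U(gK)$ is plurisubharmonic on $G$.

**Theorem 5.1 (A variance inequality with no Ricci term).** *Let $M=G/K$ be as above, let $c>0$ and let $U$ be admissible. Then $\mu\propto e^{-cr^2/2-U}d\mathrm{vol}$ is a probability measure, and every smooth $f\in L^2(\mu)$ satisfies*
$$c\operatorname{Var}_\mu(f)\le\int\Big\langle\nabla f,\frac{\sinh 2T}{2T}\nabla f\Big\rangle d\mu\le\int\sum_j(X_jf)^2\,d\mu .$$
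*In particular the Killing diffusion has gap at least $c$. The first inequality is an equality when $U=0$ and $f$ is linear in $H$.*

### 5.2 Potentials covered by the theorem

**Proposition 5.2 (Admissible potentials).** *The functions $d(\cdot,y)$ and $\|T\|$ on $M$, the Busemann functions of $M$, and the function $d(\cdot,\cdot)$ on $M\times M$ are admissible. So is every convex, coordinatewise nondecreasing function of finitely many admissible functions.*

Consider a Gaussian network on $\mathbb H^3$ in which each free vertex $i$ has an edge of weight at least $c$ to some pinned point $y_i$. Take $(y_1,\dots,y_N)$ as the base point. The Killing diffusion then has gap at least $c$, whatever the size of the graph and the other weights. This is the bound that holds in Euclidean space.

**Corollary 5.3 (Intrinsic and tangent space diffusions).** *In Theorem 5.1, condition $\mu$ on $\{\|T\|\le R\}$, where $R>0$. The reflected Riemannian Langevin diffusion of the conditioned law has gap at least $2cR/\sinh 2R$. Its reflected Euclidean Langevin diffusion in the chart $\log_o$ has gap at least $c\tanh(R)/R$.*

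Neither bound depends on the dimension, and the second is only linear in the radius. The chart $\log_o$ is the one used for the wrapped baseline in [1].

**Remark 5.4 (Geodesic convexity is not enough).** On $\mathbb H^3$, for each $0<c\le1$, there is a geodesically convex $U$ for which the Killing diffusion has gap at most $Ce^{-2/c}$, with $C$ absolute. The proofs for this section are in Appendix C.

## 6 Limitations and open problems

Theorem 4.2 counts real operations. We have not optimised the degree of the polynomial, analysed rounding errors or run experiments. The lift needs attractive interactions with a mixture representation, and it does not cover general geodesically convex potentials.

Theorem 5.1 covers many more potentials, but only on symmetric spaces of complex groups, and it concerns continuous time. Two questions remain. The first is whether its conclusion holds for the potentials of Proposition 5.2 on $\mathbb H^n$ with $n\ne3$, or on real positive definite matrices. The second is whether Gaussian networks of positive Hermitian matrices can be sampled in time polynomial in the logarithm of the condition number.

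## References

[1] The source paper, on the confined diffusion on $\mathbb H^n$, its spectral gap and score based generative models, 2026. Code: github.com/dgodorozha/2026-NeurIPS-STODY-Camera-Ready.

[2] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[3] X. Pennec. Intrinsic statistics on Riemannian manifolds. *J. Math. Imaging Vision* 25, 2006.

[4] S. Said, L. Bombrun, Y. Berthoumieu, J. Manton. Riemannian Gaussian distributions on the space of symmetric positive definite matrices. *IEEE Trans. Inform. Theory* 63, 2017.

[5] X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. arXiv:2402.10357.

[6] K. Gatmiry, S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.

[7] Y. Guan, K. Balasubramanian, S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265.

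[8] T. Spencer, M. Zirnbauer. Spontaneous symmetry breaking of a hyperbolic sigma model in three dimensions. *Comm. Math. Phys.* 252, 2004.

[9] C. Sabot, P. Tarrès, X. Zeng. The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* 45, 2017.

[10] G. Letac, J. Wesołowski. Multivariate reciprocal inverse Gaussian distributions from the Sabot–Tarrès–Zeng integral. *J. Multivariate Anal.* 175, 2020.

[11] O. Barndorff-Nielsen. Hyperbolic distributions and distributions on hyperbolae. *Scand. J. Statist.* 5, 1978.

[12] H. Matsumoto, M. Yor. Exponential functionals of Brownian motion, I. *Probab. Surveys* 2, 2005.

[13] A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46, 2018.

[14] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

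[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 1965.

[17] J.-P. Demailly. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Ann. Sci. École Norm. Sup.* 15, 1982.

[18] B. Berndtsson. Prékopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. *Math. Ann.* 312, 1998.

[19] F. Deng, H. Zhang, X. Zhou. Positivity of direct images of positively curved volume forms. *Math. Z.* 278, 2014.

[20] H. Azad, J.-J. Loeb. Plurisubharmonic functions and Kählerian metrics on complexification of symmetric spaces. *Indag. Math.* 3, 1992.

[21] J. Norris, L. C. G. Rogers, D. Williams. Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.* 294, 1986.

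[22] S. Cox, E. Luesink. Stochastic processes on reductive homogeneous and symmetric spaces. arXiv:2610.42025.

[23] C. Criscitiello, J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I. Preprint, 2025.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.1

Under $\mu$ the path is a random walk whose steps are translates of $\mu_c$. The similarities of the upper half-space act transitively and multiply $x^+$ by constants. Hence
$$\mathbb E\,(x_N^+)^{-1/2}=\phi^N,\qquad\phi=\int(x^+)^{-1/2}d\mu_c .$$
The function $(x^+)^{-(n-1)}$ is harmonic, so its mean under $\mu_c$ is $1$. The strict form of Jensen's inequality gives $\phi<1$.

Let $(r,\theta)$ be the polar coordinates of $x_N$. Since $x_N^+\le2\cosh r$, we have $\mathbb E\cosh^{-2}r\le\sqrt2\,\phi^N$. The function $f=\theta_1\tanh r$ satisfies $|\nabla f|^2\le\cosh^{-2}r$. By rotational symmetry it has mean zero and variance $(1-\mathbb E\cosh^{-2}r)/n$. Its Rayleigh quotient is at most $3n\phi^N$ once $\sqrt2\,\phi^N\le1/2$. ∎

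### A.2 Proof of Lemma 3.1

The pair $(x^+,x^\perp)\in(0,\infty)\times\mathbb R^{n-1}$ is a global chart of $\mathbb H^n$. This gives the bijection, and the volume formula follows from $d\mathrm{vol}=dx^+dx^\perp/x^+$.

The vector $w=e^px-\eta$ has $w^+=0$ and $w^\perp=e^{p/2}g$. Therefore
$$-e^p|g|^2=w\cdot w=e^{2p}-2e^p\,x\cdot\eta+\eta\cdot\eta ,$$
which is the first identity. ∎

### A.3 Proof of Theorem 3.2

**Positivity of the fields.** Suppose a simple path joins a free vertex $k$ to a vertex $j>k$, and all its interior vertices are smaller than $k$. Then
$$a_{kj}\ge\prod_{e\text{ on the path}}s_e\prod_{i\text{ interior}}e^{-p_i}.\tag{5}$$
For a single edge this is immediate from (1). Otherwise split the path at its largest interior vertex $i$, use $a_{kj}\ge e^{-p_i}a_{ik}a_{ij}$, and apply induction to the two parts.

Every free vertex $k$ has such a path: follow a simple path to a pinned vertex and stop at the first index larger than $k$. Hence $\eta_k^+>0$, and (2) is well defined.

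**Change of variables.** Apply Lemma 3.1 to replace $x_1$ by $(p_1,g_1)$, with $x_2,\dots,x_N$ fixed. Then replace $x_2$ by $(p_2,g_2)$, and continue. At step $k$ the vector $\eta_k$ depends only on $p_1,\dots,p_{k-1}$ and on the $x_j$ with $j>k$, all of which are held fixed. Each step is therefore a bijection with volume factor $e^{-(n-1)p_k/2}$. Their composition is the inverse of (2).

**Energy.** Put
$$F=\sum_{i<k\le N}\ \sum_{j>k}e^{-p_i}a_{ik}a_{ij}\;x_k\cdot x_j .$$
By (1),
$$\sum_kx_k\cdot\eta_k=\sum_es_e\cosh d_e+F .$$
Expanding $\eta_i\cdot\eta_i$ and using $x_k\cdot x_k=1$ gives
$$\tfrac12\sum_ie^{-p_i}\eta_i\cdot\eta_i=F+\tfrac12\sum_ie^{-p_i}q_i .$$
By Lemma 3.1 it follows that $\sum_kx_k\cdot\eta_k=Q+\frac12|g|^2+F$. Cancelling $F$ proves the identity.

**Convexity.** Exponential sums are closed under sums and products. By (1) each $a_{kj}$ is one. The coefficients $\cosh d(x_j,x_l)$ are positive constants, so $q_i$ and $Q$ are exponential sums as well. ∎

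### A.4 Proof of Lemma 3.3

**A chain on the line.** For an integer $\nu\ge2$ put $w=c\nu$. Let $k_\nu$ be the probability density on $\mathbb R$ proportional to $e^{-w\cosh r}$, and let $f_\nu$ be its $\nu$-fold convolution.

After scaling by $\sqrt\nu$, the density $k_\nu$ is proportional to $\exp(-w(\cosh(u/\sqrt\nu)-1))$. This function is bounded by $e^{-cu^2/2}$ and converges to it. Lyapunov's central limit theorem shows that $f_\nu$ converges weakly to $N(0,1/c)$. The $f_\nu$ are log-concave, so the densities converge pointwise.

**Its mixing law.** Up to a constant, $f_\nu(r)$ is the partition function of a path in $\mathbb H^1$ with couplings $w$ and $N=\nu-1$ free vertices, whose ends $u,v$ are pinned at distance $r$. Number the free vertices from $u$ to $v$. The nonzero coefficients in (1) are
$$a_{k,k+1}=w\ \ (k<N),\qquad a_{Nv}=w,\qquad a_{ku}=w^ke^{-p_1-\dots-p_{k-1}} .$$
Thus $Q=Q_0(p)+e^t\cosh r$, where $t=\nu\log w-\sum_ip_i$ and $Q_0$ is convex and independent of $r$. Moreover $Q_0\ge\frac12\sum_i(e^{p_i}+w^2e^{-p_i})$, so $e^{-Q_0}$ is integrable. By Prékopa's theorem its image under the affine map $p\mapsto t$ has a log-concave density. Hence
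$$f_\nu(r)=\int\exp(-e^t\cosh r)\,\rho^{(\nu)}(t)\,dt$$
with $\rho^{(\nu)}$ log-concave.

**The limit.** View $e^{-e^t}\rho^{(\nu)}(t)\,dt$ as a finite measure in the variable $s=e^t$. Its Laplace transform at $\cosh r-1$ is $f_\nu(r)$. By the continuity theorem these measures converge weakly on $[0,\infty)$ to a measure whose transform at $\cosh r-1$ is $\sqrt{c/2\pi}\,e^{-cr^2/2}$.

This transform tends to zero at infinity, so there is no atom at $s=0$. It is not an exponential in $\cosh r$, so the limit is not a point mass. The log-concave densities $e^{-e^t}\rho^{(\nu)}(t)$ thus have a nondegenerate weak limit on $\mathbb R$, and they converge almost everywhere to its density. It follows that $\rho^{(\nu)}$ converges almost everywhere to a log-concave function. A constant multiple of this function is $\rho_c$. ∎

### A.5 Proof of Theorem 3.4

By Lemma 3.3, $\mu$ is the $x$-marginal of the finite measure with density proportional to
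$$\exp\Big(-\sum_ee^{t_e}\cosh d_e\Big)\prod_e\rho_{c_e}(t_e).$$
Apply the change of variables of Theorem 3.2 for each fixed $t$. The density becomes the stated density of $(t,p)$ multiplied by $e^{-|g|^2/2}$. It is log-concave because $Q(e^t,p)$ is convex and each $\rho_{c_e}$ is log-concave. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $q=e^{-h/2}$. Jacobi's triple product and Poisson summation give
$$\prod_{k\ge1}(1-q^{2k})\big(1+2q^{2k-1}\cosh r+q^{4k-2}\big)=\sum_{j\in\mathbb Z}e^{-hj^2/2+jr}=\sqrt{2\pi/h}\;e^{r^2/2h}\,\vartheta(r),$$
where
$$\vartheta(r)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/h}\cos(2\pi jr/h).$$
The second factor in the product equals $2q^{2k-1}(\cosh r+b_k)$. Dividing by the value at $r=0$ yields
$$h\sum_{k\ge1}\log\frac{\cosh r+b_k}{1+b_k}=\frac{r^2}2+h\log\frac{\vartheta(r)}{\vartheta(0)} .$$
Since $|\vartheta-1|\le3e^{-2\pi^2/h}$, the last term is at most $e^{-1/h}$ in absolute value.

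The terms with $k>\ell$ are nonnegative, and their total is at most
$$2(\cosh r-1)\,h\sum_{k>\ell}e^{-(k-1/2)h}\le2e^{-\ell h}(\cosh r-1)\le e^{r-\ell h}.$$
The function $J$ replaces them by the middle expression. ∎

### B.2 Proof of Theorem 4.2

We use the polynomial time algorithms for log-concave functions in the following standard form.

**Log-concave sampling and integration [14, 15].** *Let $\mathcal C\subset\mathbb R^d$ be a convex body with a membership oracle, and suppose $B(z_0,r_0)\subset\mathcal C\subset B(z_0,r_1)$ with $z_0,r_0,r_1$ known. Let $\Psi$ be convex on $\mathcal C$, with an evaluation oracle and a known bound $|\Psi|\le S$, where $S\ge2$. The law proportional to $e^{-\Psi}1_{\mathcal C}$ can be sampled to total variation error $\delta$ with*
$$\mathrm{poly}\big(d,\log(r_1/r_0),\log S,\log(1/\delta)\big)$$
*operations and oracle calls. Its normalising constant can be estimated to relative error $\delta$, with probability $3/4$, at the same cost with $1/\delta$ in place of $\log(1/\delta)$.*

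Put $\delta=\varepsilon/100$. Below, "polynomial" means polynomial in $L$ and $\log(1/\delta)$. Note that $N\le m\le L$ and $1/L\le c_e\le L$.

**Edge lengths.** Let $\omega=|S^{n-1}|$. Placing every free vertex in the unit ball about $o$ gives $Z\ge(\omega/n)^Ne^{-L^4}$. Now discard all edges outside a spanning forest rooted at the pinned vertices and integrate from its leaves:
$$\int e^{-V/2}\le\Big(\omega\int_{\mathbb R}e^{(n-1)r-r^2/4L}dr\Big)^N\le\big(\omega\sqrt{4\pi L}\,e^{L^3}\big)^N .$$
Hence $\mathbb E_\mu e^{V/2}\le e^{3L^4}$.

Define $R>0$ by $R^2=4L(3L^4+\log(1/\delta))$, and call $x$ *good* if all $d_e\le R$. Otherwise $V/2>R^2/4L$. By Markov's inequality, $x$ is good with probability at least $1-\delta$.

**Replacing the potential.** Take
$$h=1/\log(L^2/\delta),\qquad\ell=\lceil(R+1/h)/h\rceil,\qquad A=\ell h .$$
Let $V'=\sum_ec_eJ(d_e)$, with law $\mu'$ and normalising constant $Z'$. By Lemma 4.1, $V'\ge V-\delta$ everywhere and $V'\le V+2\delta$ on good configurations. Therefore
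$$(1-\delta)e^{-2\delta}\le Z'/Z\le e^\delta,\qquad d\mu'/d\mu\le1+5\delta .\tag{6}$$
In particular $\|\mu'-\mu\|_{TV}\le5\delta$, and $x$ is good with $\mu'$-probability at least $1-2\delta$.

**The lifted law.** Put $\alpha_e=c_eh$ and $\kappa_e=2c_ee^{-A}$. Apply (3) to every factor of $e^{-V'}$, and then apply Theorem 3.2. This shows that $\mu'$ is the image under (2) of the law proportional to $e^{-\Psi(t,p)-|g|^2/2}$. It also gives
$$Z'=(2\pi)^{(n-1)N/2}\prod_e\Big(e^{\kappa_e}\prod_{k\le\ell}\frac{(1+b_k)^{\alpha_e}}{\Gamma(\alpha_e)}\Big)\int e^{-\Psi}\,dt\,dp .\tag{7}$$

Given $x$, the variable $e^{t_{ek}}(\cosh d_e+b_k)$ has the standard Gamma law of shape $\alpha_e$. Theorem 3.2 gives $Q\le\sum_es_e\cosh d_e$. For good $x$ it follows that
$$\mathbb E[P\mid x]\le\sum_e(\kappa_e\cosh R+\ell\alpha_e)\le L^2(A+2).$$
A Gamma variable of shape $\alpha$ is below $u$ with probability at most $2u^\alpha$. For good $x$ we have $\cosh d_e+b_k\le2e^A$, and always $\alpha_e\ge h/L$. Thus, with
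$$B=A+1+(L/h)\log(2m\ell/\delta),$$
all $t_{ek}$ are at least $-B$ with conditional probability at least $1-\delta$.

**The convex body.** Let $z_0=(0,p^0)$ be the point that corresponds to $t=0$ and $x_1=\dots=x_N=o$. It is computed from (1) and $e^{p_k^0}=\eta_k^+$, in increasing order of $k$. The energy identity gives
$$P(z_0)\le\sum_e(\kappa_e+\ell)\cosh D+m\ell e^A .$$
Set
$$\Lambda=\max\{3P(z_0),\,L^2(A+2)/\delta\},\qquad\mathcal C=\{P\le\Lambda,\ \ t_{ek}\ge-B\text{ for all }e,k\}.$$
Then $\log\Lambda$ is polynomial, $\mathcal C$ is convex, and $\mathcal C$ has lifted probability at least $1-4\delta$.

**Its outer radius.** On $\mathcal C$ we have $-B\le t_{ek}\le\log\Lambda$ and $e^{p_i}\le2\Lambda$. Let $\kappa=\min(1,\min_e\kappa_e)$. By (5), each free vertex $i$ has some $a_{ij}\ge(\kappa/2\Lambda)^N$. Since $q_i\ge a_{ij}^2$ and $e^{-p_i}q_i\le2\Lambda$,
$$e^{p_i}\ge(\kappa/2\Lambda)^{2N+1}.$$
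All coordinates on $\mathcal C$ are therefore polynomially bounded. By (4), so is $\log\sup_{\mathcal C}|\Psi|$.

**Its inner radius.** By induction in (1), the linear forms in the exponential sum $a_{kj}$ have $\ell^1$ norm at most $2^k-1$. Those in $P$ have norm at most $2^{N+1}$. Hence $P\le eP(z_0)\le\Lambda$ on the ball of radius $2^{-N-1}$ about $z_0$, and this ball lies in $\mathcal C$.

**Conclusion.** The dimension $m\ell+N$, $\log(r_1/r_0)$, $\log S$ and the cost of an oracle call are all polynomial. Sample on $\mathcal C$ with error $\delta$, draw $g$, and apply (2). A measurable map does not increase total variation, so the total error is at most $5\delta+4\delta+\delta\le\varepsilon$. This proves (i).

For (ii), estimate $\int_{\mathcal C}e^{-\Psi}$ to relative error $\delta$, compute the prefactor in (7) to the same accuracy, and use (6). ∎

## C Proofs for Section 5

We use the following form of the $L^2$ estimate.

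**Hörmander's estimate [16, 17].** *Let $Y$ be a Stein manifold with a nowhere vanishing holomorphic top form $\Omega$. Let $\varphi_0$ be smooth and strictly plurisubharmonic, and let $\varphi-\varphi_0$ be plurisubharmonic. For every smooth $\bar\partial$-closed $(0,1)$-form $\alpha$ for which the right side below is finite, there is $u$ with $\bar\partial u=\alpha$ and*
$$\int|u|^2e^{-\varphi}|\Omega|^2\le\int\|\alpha\|^2e^{-\varphi}|\Omega|^2,\qquad\|\alpha\|^2=\sup_{\zeta\ne0}\frac{|\alpha(\bar\zeta)|^2}{\partial\bar\partial\varphi_0(\zeta,\bar\zeta)} .$$

Write $W=r^2/2$. In our identification of tangent spaces, the standard Jacobi field formulas [2] read
$$\nabla W=H,\qquad\nabla^2W=T\coth T,\qquad d\exp_o=\frac{\sinh T}{T}.$$
Extend the inner product of $\mathfrak p$ to a Hermitian product on $\mathfrak g=\mathfrak p\oplus i\mathfrak p$. Functions on $M$ are also viewed as right $K$-invariant functions on $G$. Right translations are biholomorphic, so pointwise computations may be made at $g=\exp H$.

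### C.1 Proof of Theorem 5.1

**Finite mass.** For $\xi\in\mathfrak p$, the function $z\mapsto U(ge^{z\xi})$ is subharmonic and depends only on $\operatorname{Re}z$. It is therefore convex. So $U$ is geodesically convex and $U\ge-C(1+r)$. Volume grows at most exponentially, and $\mu$ is well defined.

**The Levi form.** Let $\zeta=\xi+i\xi'$ with $\xi,\xi'\in\mathfrak p$. By the Baker–Campbell–Hausdorff formula, the curve $e^{t\zeta}K$ has velocity $\xi$ and covariant acceleration $[i\xi',\xi]$ at $t=0$. The curve $e^{ti\zeta}K$ has velocity $-\xi'$ and the same acceleration. For smooth $F$ on $M$ this gives
$$4\,\partial_z\partial_{\bar z}F(ge^{z\zeta})\big|_{z=0}=\nabla^2F(\xi,\xi)+\nabla^2F(\xi',\xi')+2\langle\nabla F,[i\xi',\xi]\rangle .\tag{8}$$
Invariance of the inner product gives $2\langle H,[i\xi',\xi]\rangle=\langle\zeta,T\zeta\rangle$. For $F=W$ the right side of (8) is therefore
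$$\langle\zeta,(T\coth T+T)\zeta\rangle=\Big\langle\zeta,\frac{Te^T}{\sinh T}\,\zeta\Big\rangle .\tag{9}$$
This is positive for $\zeta\neq0$, so $W$ is strictly plurisubharmonic.

**The norm of $\bar\partial f$.** For real $f$ on $M$, at $z=0$,
$$4\,|\partial_{\bar z}f(ge^{z\zeta})|^2=\langle\nabla f,\xi\rangle^2+\langle\nabla f,\xi'\rangle^2=|\langle\nabla f,\zeta\rangle|^2 .$$
With $\varphi_0=cW$, formula (9) yields
$$c\,\|\bar\partial f\|^2=\Big\langle\nabla f,\frac{e^{-T}\sinh T}{T}\nabla f\Big\rangle=\Big\langle\nabla f,\frac{\sinh2T}{2T}\nabla f\Big\rangle .$$
For the second equality, note that an odd function of $T$ is self-adjoint and maps $\mathfrak p$ to $i\mathfrak p$. Its quadratic form on $\mathfrak p$ is both real and imaginary, so it vanishes.

**Holomorphic functions contribute only constants.** The group $G$ is Stein. For a left invariant holomorphic top form $\Omega$, the measure $|\Omega|^2$ is a Haar measure. It is also right invariant, and it projects to a multiple of the volume of $M$.

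Put $\varphi=cW+U$, and let $\Pi$ be the orthogonal projection onto the holomorphic functions in $L^2(e^{-\varphi}|\Omega|^2)$. Right translations by $K$ are unitary and preserve holomorphy, so they commute with $\Pi$. Hence $\Pi f$ is right $K$-invariant. Its derivatives along $\mathfrak k$ vanish, and by holomorphy so do those along $i\mathfrak k$. Thus $\Pi f$ is the constant $\mu(f)$.

Apply Hörmander's estimate to $\alpha=\bar\partial f$. The function $f-u$ is holomorphic and square integrable, so $\|f-\Pi f\|\le\|u\|$. This is the first inequality of the theorem.

**Killing fields.** For $X\in\mathfrak p$ we have $e^{tX}g=g\exp(te^{-T}X)$, and the $\mathfrak p$-component of $e^{-T}X$ is $\cosh(T)X$. Therefore
$$\sum_j(X_jf)^2=|\cosh(T)\nabla f|^2 .$$
The second inequality follows from $\sinh(2u)/2u\le\cosh^2u$.

**Equality.** The Euclidean gradient of $f$ in the chart $\log_o$ is $\nabla^Ef=\frac{\sinh T}T\nabla f$. The first inequality can thus be written as
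$$c\operatorname{Var}_\mu(f)\le\int\langle\nabla^Ef,\,T\coth T\,\nabla^Ef\rangle\,d\mu .\tag{10}$$
Let $U=0$ and sum (10) over orthonormal coordinates of $H$, which have mean zero. The left side is $c\,\mathbb E r^2$ and the right side is $\mathbb E\Delta W$. These are equal by integration by parts, so equality holds for each coordinate. ∎

### C.2 Proofs of Proposition 5.2 and Corollary 5.3

Away from $o$ we have $\nabla r=H/r$ and $\nabla^2r=(\nabla^2W-dr\otimes dr)/r$. For $F=r$, the right side of (8) is then
$$\frac1r\Big(\Big\langle\zeta,\frac{Te^T}{\sinh T}\zeta\Big\rangle-\frac{|\langle H,\zeta\rangle|^2}{r^2}\Big).$$
This is nonnegative, because the positive operator $Te^T/\sinh T$ fixes $H$. Where $r=0$ the submean inequality is trivial. Hence $r$ is admissible.

Since $d(gK,g'K)=r(g^{-1}g'K)$ and $(g,g')\mapsto g^{-1}g'$ is holomorphic, the distance is admissible in one variable and in both. Busemann functions are locally uniform limits of distances minus constants. The function $\|T\|=\log\|\operatorname{Ad}g\|$ is the logarithm of the norm of a holomorphic matrix function, so it is plurisubharmonic. Convex nondecreasing functions of plurisubharmonic functions are plurisubharmonic. This proves the proposition.

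For the corollary, apply Theorem 5.1 and (10) to $U+k(\|T\|-R)_+$ and to compactly supported $f$, and let $k\to\infty$. On $\{\|T\|\le R\}$ the two weights are at most $\sinh(2R)/2R$ and $R\coth R$ respectively. ∎

### C.3 The example of Remark 5.4

Use Fermi coordinates about a geodesic through $o\in\mathbb H^3$, with axial coordinate $s$ and distance $\varrho$ from the axis. The volume element is $\cosh\varrho\sinh\varrho\,ds\,d\varrho\,d\theta$. For small $\delta$ the set
$$\{|s|\le3/c,\ \ \tanh\varrho\le\delta\cosh s\}$$
is a Euclidean cylinder in the Klein model, so it is geodesically convex. Let $U$ be $k$ times the distance to this set, which is a geodesically convex function.

As $k\to\infty$ and then $\delta\to0$, the law $\mu$ converges weakly to the law on the axis with density proportional to $\cosh^2(s)\,e^{-cs^2/2}$ on $|s|\le3/c$. Integrating over $[2/c,2/c+1]$ shows that its normalising constant is at least $\frac14e^{2/c-1/2}$.

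Take a smooth odd function of $s$ that equals $1$ for $s\ge1$, and cut it off outside a neighbourhood of this segment. On the segment its gradient is parallel to $H$, so $\sum_j(X_jf)^2=f'(s)^2$ there. The limiting energy is $O(e^{-2/c})$, while the limiting variance is bounded below by an absolute constant. Suitable finite $k$ and $\delta$ give the claim. ∎
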